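# On a short convergence proof for the fixed-point continuation method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the proximal-gradient algorithm with a penalty parameter that changes at every iteration. Fest et al. proved that its iterates converge for all step-sizes in $(0,2/L)$ if the deviations of the parameter from its limit are summable. We give a short, self-contained proof of this theorem. A linear term is moved from one part of the cost function to the other, so that the two parts have a common minimizer. Each half of an iteration then yields one inequality, and the theorem follows by squeezing. The same computation gives convergence of the cost function values, and a rate on the whole range of step-sizes.

## 1 Introduction

This note concerns an iterative method for the following convex problem.

**Problem 1.** Find a solution of
$$
\min_{u\in\mathbb R^d} F_\lambda(u)\equiv f(u)+\lambda g(u), \tag{1}
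$$
given that

- $f:\mathbb R^d\to\mathbb R$ is a differentiable convex function whose gradient has Lipschitz constant $L>0$;
- $g:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is a proper, lower semicontinuous convex function;
- the weight $\lambda$ is positive and the minimum is attained.

Write $\operatorname{prox}_h(a)$ for the minimizer of $\frac12\|\cdot-a\|^2+h$. Given a step-size $\alpha>0$ and positive parameters $\lambda_n$, the *fixed-point continuation method* is
$$
u_0\in\mathbb R^d,\qquad u_{n+1}=\operatorname{prox}_{\alpha\lambda_n g}\big(u_n-\alpha\nabla f(u_n)\big),\quad n=0,1,\ldots \tag{2}
$$
Continuation of this kind was used for $\ell_1$-regularization in [6]. Fest, Heikkilä, Loris, Martin, Ratti, Rebegoldi and Sarnighausen [4, Theorem 1] proved that (2) converges to a solution of (1) whenever
$$
0<\alpha<2/L\qquad\text{and}\qquad \overline\lambda=\sum_{n=0}^\infty|\lambda_n-\lambda|<\infty. \tag{3}
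$$
Loris and Rebegoldi [8] later treated a primal-dual generalization by an inexact variable metric approach. The theorem can also be deduced from general results on iterations with summable errors [3, 7], once the iterates are known to be bounded.

The arguments of [3, 4, 7] show that a residual such as $u_{n+1}-u_n$ tends to zero, and then pass to the limit in a fixed-point relation. The proof below does neither. It estimates the gradient step and the proximal step separately, and obtains $F_\lambda(u_n)\to\min F_\lambda$ directly. Its only inputs from convex analysis are the tangent inequalities for a smooth function and the first-order condition at a minimum. Both are justified in section 2.

Several ingredients are borrowed. The splitting of the cost function is the Bregman–Taylor decomposition of Bredies and Lorenz [1, Lemma 2], who used it for linear convergence with a fixed penalty. They obtain convergence of the cost from its monotone decrease, which fails for (2). Rescaling the optimality condition by $\lambda_n/\lambda$ comes from [4]. The test points in Lemma 1 are those of the classical proof of cocoercivity [10, Theorem 2.1.5], and Lemma 2 adapts the basic estimate for the proximal point method [5]. The last step is the usual quasi-Fejér argument [2]. Our contribution is the way these are combined, which makes the remaining steps of the earlier proofs unnecessary.

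Section 2 introduces the splitting. Section 3 contains the convergence proof, the rate and a comparison with earlier proofs. Two examples are given in section 4, and section 5 concludes.

## 2 Splitting of the cost function

We use two elementary facts. First, if $h$ is convex with $L$-Lipschitz gradient, then
$$
0\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le \tfrac L2\|y-x\|^2\qquad\forall x,y. \tag{4}
$$
The lower bound is convexity. The upper bound holds because the middle term equals $\int_0^1\langle\nabla h(x+s(y-x))-\nabla h(x),y-x\rangle\,\mathrm ds$.

Second, if $y$ minimizes $h+k$, with $h$ differentiable and $k$ proper and convex, then $k(y)$ is finite and
$$
k(y)-k(u)\le\langle\nabla h(y),u-y\rangle\qquad\forall u. \tag{5}
$$
Indeed, $0\le h(y+s(u-y))-h(y)+s\,(k(u)-k(y))$ for $0<s\le1$. Divide by $s$ and let $s\to0$.

Now fix any solution $\hat u$ of (1), put $q=\nabla f(\hat u)$, and define
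$$
T(u)=f(u)-f(\hat u)-\langle q,u-\hat u\rangle,\qquad
R(u)=\lambda\big(g(u)-g(\hat u)\big)+\langle q,u-\hat u\rangle .
$$

**Property 1.** *One has $T\ge0$, $R\ge0$ and $T+R=F_\lambda-\min F_\lambda$. Moreover, $T$ satisfies (4), with $T(\hat u)=0$ and $\nabla T(\hat u)=0$.*

*Proof.* The signs follow from (4) with $h=f$, and from (5) with $h=f$, $k=\lambda g$, $y=\hat u$. The rest is immediate from the definitions. $\square$

*Remark 1.* Let $\alpha_n=\alpha\lambda_n/\lambda$. Iteration (2) can be written as
$$
u_{n+1}=\operatorname{prox}_{\alpha_nR}\big(u_n-\alpha\nabla T(u_n)+(\alpha_n-\alpha)q\big).
$$
It thus consists of a gradient step on $T$, a shift along the fixed vector $q$, and a proximal step on $R$. Since $\hat u$ minimizes both $T$ and $R$, neither step moves away from $\hat u$, whatever the value of $\alpha_n$. Only the shifts can do so, and their total length is finite. This observation guides the proof.

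## 3 Convergence analysis

Assume (3), and set
$$
v_n=u_n-\alpha\nabla T(u_n),\qquad d_n=\|u_n-\hat u\|,\qquad b_n=\|v_n-\hat u\|,
$$
$$
\alpha_n=\alpha\lambda_n/\lambda,\qquad \epsilon_n=|\alpha_n-\alpha|\,\|q\|,\qquad \theta=\min\{1,2-\alpha L\}.
$$
Then $\theta>0$, $\alpha_n\to\alpha$ and $\sum_n\epsilon_n<\infty$. There is one lemma for each half of the iteration.

**Lemma 1** (gradient step). $\quad 2\alpha\theta\,T(u_n)\le d_n^2-b_n^2$.

*Proof.* Let $p=\nabla T(u_n)$ and $t=\|p\|^2/(2L)$. By Property 1 and (4),
$$
0\le T(u_n-p/L)\le T(u_n)-t,\qquad
T(u_n)+\langle p,\hat u+p/L-u_n\rangle\le T(\hat u+p/L)\le t .
$$
Hence $0\le t\le T(u_n)$ and $\langle p,u_n-\hat u\rangle\ge T(u_n)+t$. Expanding $b_n^2=\|u_n-\hat u-\alpha p\|^2$ gives
$$
d_n^2-b_n^2=2\alpha\big(\langle p,u_n-\hat u\rangle-\alpha Lt\big)\ge2\alpha\big(T(u_n)+(1-\alpha L)t\big)\ge2\alpha\theta\,T(u_n).\qquad\square
$$

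**Lemma 2** (proximal step). $\quad 2\alpha_nR(u_{n+1})\le (b_n+\epsilon_n)^2-d_{n+1}^2$.

*Proof.* The point $u_{n+1}$ minimizes $\frac12\|\cdot-(v_n-\alpha q)\|^2+\alpha\lambda_ng$, so (5) with $u=\hat u$ gives
$$
\alpha\lambda_n\big(g(u_{n+1})-g(\hat u)\big)\le\langle v_n-\alpha q-u_{n+1},\,u_{n+1}-\hat u\rangle. \tag{6}
$$
Add $\alpha_n\langle q,u_{n+1}-\hat u\rangle$ to both sides and use the Cauchy–Schwarz inequality:
$$
\begin{aligned}
\alpha_nR(u_{n+1})&\le\langle v_n-\hat u+(\alpha_n-\alpha)q,\,u_{n+1}-\hat u\rangle-d_{n+1}^2\\
&\le(b_n+\epsilon_n)d_{n+1}-d_{n+1}^2\le\tfrac12\big((b_n+\epsilon_n)^2-d_{n+1}^2\big).\qquad\square
\end{aligned}
$$

**Theorem 1.** *In the setting of Problem 1, suppose that (3) holds. Then, from any starting point, the iterates (2) converge to a solution of (1). In addition, $F_\lambda(u_n)\to\min F_\lambda$.*

*Proof.* Since $T$ and $R$ are nonnegative, the two lemmas give
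$$
d_{n+1}-\epsilon_n\le b_n\le d_n .
$$
The nonnegative sequence $d_n+\sum_{k\ge n}\epsilon_k$ is therefore non-increasing. So $d_n$ converges, and $b_n$ is squeezed to the same limit. The right-hand sides in both lemmas then tend to zero. Thus $T(u_n)\to0$ and $R(u_n)\to0$, that is, $F_\lambda(u_n)\to\min F_\lambda$.

The iterates are bounded, so they have a cluster point $u^\dagger$. It solves (1), because $F_\lambda$ is lower semicontinuous. As $\hat u$ was an arbitrary solution, $\|u_n-u^\dagger\|$ converges as well. It tends to zero along a subsequence, so $u_n\to u^\dagger$. $\square$

This completes the proof of the theorem of [4]. A rate follows from the same inequalities.

**Theorem 2.** *Under the hypotheses of Theorem 1, let $\hat u$ solve (1). Then $M=\sup_{i\ge1}|g(u_i)-g(\hat u)|$ is finite, and for every $n\ge0$*
$$
F_\lambda\Big(\frac1{n+1}\sum_{i=0}^nu_{i+1}\Big)-F_\lambda(\hat u)\le\frac{\|u_0-\hat u\|^2+2\alpha M\overline\lambda}{2\alpha\theta\,(n+1)} . \tag{7}
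$$

*Proof.* For $i\ge1$ the numbers $\lambda g(u_i)=F_\lambda(u_i)-f(u_i)$ are finite, and they converge by Theorem 1. Hence $M<\infty$.

Adding $\alpha\langle q,u_{n+1}-\hat u\rangle$ to (6) gives
$$
\alpha R(u_{n+1})-\alpha M|\lambda_n-\lambda|\le\langle v_n-u_{n+1},u_{n+1}-\hat u\rangle\le b_nd_{n+1}-d_{n+1}^2\le\tfrac12(b_n^2-d_{n+1}^2).
$$
Together with Lemma 1, this yields
$$
2\alpha\theta\,T(u_n)+2\alpha R(u_{n+1})\le d_n^2-d_{n+1}^2+2\alpha M|\lambda_n-\lambda| .
$$
Sum over all $n\ge0$. Since $\theta\le1$ and $T,R\ge0$,
$$
2\alpha\theta\sum_{i\ge1}\big(F_\lambda(u_i)-F_\lambda(\hat u)\big)\le d_0^2+2\alpha M\overline\lambda .
$$
Keep the first $n+1$ terms and apply Jensen's inequality. $\square$

For $\alpha<1/L$ one has $\theta=1$, and (7) is the rate of [4, Theorem 2] with its constant corrected (see section 4). The range $1/L\le\alpha<2/L$ is not covered by that result. For constant $\lambda_n$, rates on the full range are known [9, Corollary 3.8].

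*Remark 2.* The two lemmas play the role of the one-step estimate in [4]. That estimate is obtained from the cocoercivity of $\nabla f$, which is quoted there, and from a bound on an inner product coupling $u_n$ with $u_{n+1}$. The proof in [4] then needs four more ingredients:

1. a lemma on recursions of the form $x_{n+1}^2\le x_n^2+2a_nx_{n+1}$;
2. a summation, after boundedness is established, showing that $u_{n+1}-u_n\to0$;
3. the joint continuity of the proximal mapping in its argument and its parameter;
4. the identification of fixed points with minimizers.

None of these occurs in the proof of Theorem 1. The first is avoided because the perturbation is added to a distance rather than to its square. The others are avoided because the two quantities that are forced to vanish add up to $F_\lambda-\min F_\lambda$.

Alternatively, (2) can be read as an inexact forward–backward algorithm for (1), with step-sizes $\alpha_n$ and gradient errors $(\lambda/\lambda_n-1)\nabla f(u_n)$. A separate boundedness argument shows that these errors are summable, after which [3, Theorem 3.4] applies. This reduction is quick to state, but it leaves the whole convergence argument to the cited theorem, which rests on the Baillon–Haddad theorem and the theory of averaged operators. The proof above does not even use the nonexpansiveness of the proximal mapping.

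## 4 Examples

Both examples have $d=1$ and $\lambda=1$.

The first isolates the shift of Remark 1. For $f(u)=u$ and $g(u)=-u$, every point is a solution and $T=R=0$. The iteration reduces to $u_{n+1}=u_n+\alpha(\lambda_n-1)$, which diverges for $\lambda_n=1+1/(n+1)$. So the summability in (3) cannot be replaced by $\lambda_n\to\lambda$.

The second concerns the constant in (7). The arXiv version of [4, Theorem 2] has $M\overline\lambda$ in place of $2\alpha M\overline\lambda$, the factor $2\alpha$ having been dropped in a summation. That factor cannot be omitted in general. Take
$$
f(u)=u^2/16,\qquad g(u)=u/8,\qquad L=1/8,\qquad \alpha=4,
$$
so that $\hat u=-1$ and $u_{n+1}=(u_n-\lambda_n)/2$. Choose $u_0=-1$, $\lambda_0=3$, and $\lambda_n=1$ for $n\ge1$. Then $u_n=-1-2^{1-n}$ for $n\ge1$, $M=1/8$ and $\overline\lambda=2$. At $n=0$ the left-hand side of (7) equals $1/16$, whereas the bound without the factor would be $1/32$. The example also shows that $F_\lambda$ can increase along the iterates.

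## 5 Conclusions

Once the two terms of the cost function are given a common minimizer, a varying penalty parameter changes only the length of the proximal step and adds a summable shift. Convergence of the fixed-point continuation method then follows from two one-step inequalities and a monotone sequence, under exactly the hypotheses of [4]. The argument also gives convergence of the cost function values and an $O(1/n)$ rate for the averaged iterates, for every step-size in $(0,2/L)$.
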